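\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\JW}[1]{\textup{J}$#1$\textup{SW}$^{\mathrm{ni}}(p)$}
\newcommand{\JQ}[1]{\textup{J}$#1$\textup{SQ}$^{\mathrm{ni}}(p)$}

\title{Worst-Case Routing Errors in Parallel Server Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $s$ parallel servers under a {\em join the shortest workload} policy that is subject to errors. Each job is exposed to error independently with probability $p$. An exposed job that finds all servers busy may be sent to any of the $m$ least loaded ones, by an arbitrary history-dependent mechanism. Assume renewal arrivals and i.i.d.\ service times with finite means, a service time being shorter than an interarrival time with positive probability. We prove that, among the mechanisms using no information on the size of the arriving job, always choosing the $m$th server is the worst for stability, and we find its stability condition. The boundary case is settled for Markovian systems only. This proves a conjecture of Moyal.

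For Poisson arrivals, $m=s$, and a fixed $p>0$, we then establish a dichotomy as $s\to\infty$. If errors are independent of the size of the arriving job, the worst-case fraction of capacity lost is asymptotic to $\sqrt{(\log s)/s}$, for every service-time distribution. If errors may use a signal that depends on that size, however weakly, the worst-case fraction lost stays bounded away from zero. Finally, we show that queue-based and workload-based policies making the same errors can have different stability regions, contrary to a conjecture of Moyal and Perry.
\end{abstract}

\maketitle

\section{Introduction}

Consider $s\ge2$ identical servers, each with its own unlimited buffer, and a dispatcher that assigns every job to one of them, irrevocably and upon arrival. Service times have mean $1$ and jobs arrive at rate $\lambda$, so that the traffic intensity is $\rho:=\lambda/s$. Under the Join the Shortest Workload (JSW) policy, $\rho<1$ suffices for stability \cite{KW}. Workloads are hard to measure, however, whereas idleness is easy to detect. It is therefore natural to study {\em non-idling} dispatchers, which never overlook an idle server but may choose badly when all servers are busy.

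Moyal \cite{Moyal} and Moyal and Perry \cite{MP} showed that such errors can destabilize a system with $\rho<1$. In particular, \cite{MP} gives upper bounds on the stability regions of Markovian systems in which misrouted jobs join the second shortest, or the $m$th shortest, queue. Its authors suggest that the danger is small when there are many servers. They also conjecture, on the basis of simulations, that ranking the servers by workload or by queue length leads to the same stability region.

\subsection{Motivation and Goals}
An upper bound for one error mechanism shows that harm is possible. The operator of a system, who rarely knows the mechanism, needs a guarantee that holds for all of them. Our goal is to determine how much capacity routing errors can destroy.

We restrict only the frequency and the severity of errors: a job is misrouted with probability at most $p$, and never beyond the $m$th smallest workload. Errors may otherwise depend on all the workloads and on the whole past. With $p=1$ and $m=s$, every non-idling dispatcher is allowed. We call the errors {\em blind} if they use no information on the size of the job being routed. There are three main results.

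\smallskip\noindent{\bf The stability condition under blind errors.}
Let $\iota$ be the mean number of idle servers in an $(m-1)$-server queue in which a job that would have to wait leaves with probability $p$. For $GI/GI$ input satisfying the mild condition \eqref{eq:empty}, Theorem \ref{th:blind} shows that all blind mechanisms are stable if
\[
\lambda+\iota<s,
\]
and that one of them, the policy \JW{m} of \cite{MP}, is unstable if $\lambda+\iota>s$. For Markovian systems the condition is necessary and sufficient. For example, let arrivals be Poisson, and let $B$ be Erlang's loss formula. Whatever the service-time distribution, every blind non-idling dispatcher is stable when $\lambda B(s-1,\lambda)<1$, and the constant $1$ cannot be increased.

\smallskip\noindent{\bf A dichotomy for large systems.}
Suppose that each job carries a signal, such as its type or an estimate of its size, which may influence the errors. Take Poisson arrivals, $m=s$ and any fixed $p>0$. Theorem \ref{th:large} shows that the worst-case loss is asymptotic to $\sqrt{s\log s}$ servers if signal and size are independent, and is of order $s$ servers in every other case. Thus scale protects a system against all routing errors if and only if the errors carry no information on the size of the job.

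\smallskip\noindent{\bf Queue lengths versus workloads.}
The critical values that \cite{MP} observed in simulations of workload-based policies are exact (Corollary \ref{cor:explicit}). The general conjecture is nevertheless false. Theorem \ref{th:queue} gives Markovian examples, for every $s\ge3$, in which the workload-based policy has the strictly smaller stability region.

\subsection{Background: Front and Back Servers}
The instability found in \cite{Moyal,MP} comes from a splitting of the system. A group of ``back'' servers holds a large backlog and receives the overflow of the remaining ``front'' servers. If $\iota$ front servers are idle on average, the total workload changes at rate $\lambda+\iota-s$.

The worst errors are thus those that maximize idleness at the front. It is not evident that withholding jobs from the front achieves this. A mechanism that sees the workloads could instead add jobs so as to make many front servers finish together. We prove that blind mechanisms gain nothing in this way. With an informative signal they do gain: a short burst of jobs with a slightly biased size distribution opens, some time later, a gap that the arrivals cannot fill at once.

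\subsection{Notation}
For $w\in\mathbb R_+^r$, we write $w_{(1)}\le\dots\le w_{(r)}$ for its ordered coordinates and $\|w\|$ for their sum. The service-time distribution is $G$, and $\bar G:=1-G$. For a function $f$ on $\mathbb R_+$, let $(G*f)(t):=\int_{[0,t]}f(t-u)\,G(du)$. The renewal function is $U:=\sum_{r\ge0}G^{*r}$. Thus $U(x)$ is the mean number of service times needed for their sum to exceed $x$, and
\[
U(x)\ge x,\qquad \lim_{x\to\infty}U(x)/x=1,\qquad U*(f-G*f)=f
\]
for locally bounded $f$. Erlang's formula is $B(k,\lambda):=(\lambda^k/k!)\big/\sum_{i=0}^k\lambda^i/i!$. A system is {\em Markovian} if its arrivals are Poisson and $G$ is exponential.

\subsection{Organization}
Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:model} sets up the model. The three main results occupy Sections \ref{sec:blind}, \ref{sec:large} and \ref{sec:queue}. Two technical lemmas and the boundary case of Theorem \ref{th:blind} are proved in Appendix \ref{sec:proofs}.

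\section{Related Literature}\label{sec:lit}

\paragraph{{\em Routing errors.}}
The closest works are \cite{Moyal} and \cite{MP}. Moyal \cite{Moyal} studies \JW{m} with $p=1$. For $GI/GI$ input with unbounded interarrival times, he obtains a sufficient condition for the existence of a stationary workload, in terms of an upper bound on the loss probability of an $(m-1)$-server loss system. He conjectures, in his \S3.4, that the condition with the true loss probability is necessary and sufficient under Markov or similar assumptions. Theorem \ref{th:blind} proves this, with stability understood as positive recurrence. The policies with $p<1$ and the critical values in Corollary \ref{cor:explicit}(a),(b) are from \cite{MP}. The splitting idea, which underlies all our instability proofs, belongs to those two papers. Rank-based routing to many exponential servers in heavy traffic is studied in \cite{BBL}.

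\paragraph{{\em Non-idling dispatchers.}}
Several particular non-idling policies are known to be stable for all $\rho<1$, among them Join-Idle-Queue \cite{Lu,FS} and, in a discrete-time model, Persistent-Idle \cite{Atar}. Foss and Stolyar \cite{FS} prove that waiting vanishes under Join-Idle-Queue as $s\to\infty$, for general service times and $\rho<1/2$. They allow biased routing, provided that no busy server receives work as fast as it can process it. Our mechanisms obey no such restriction. Job sizes have been used by dispatchers to reduce delay, as in \cite{XGS}; here they are a source of instability.

\paragraph{{\em Comparison of queues with losses.}}
Throughputs of multi-server queues with losses are classically compared by assigning service times in the order in which services begin; see Sonderman \cite{Sonderman} and Whitt \cite{Whitt}, and \cite{Ziya} for a related result with balking. Lemma \ref{lem:compare} was suggested by that coupling. We give it a dynamic-programming form, because our dispatcher knows the sizes of the waiting jobs, so that service times need not be i.i.d.\ in the order in which they begin.

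\paragraph{{\em Many-server queues.}}
Equation \eqref{eq:balance} adapts Reed's representation \cite{Reed} of the $G/GI/N$ queue to a queue from which jobs are selectively diverted. Congestion collapse caused by oscillations was exhibited, in a different many-server model, by Perry and Whitt \cite{PW}.

\section{The Model}\label{sec:model}

Job $j\ge1$ arrives at time $t_j$, where $t_1=0$. The interarrival times $\tau_j:=t_{j+1}-t_j>0$ are i.i.d.\ with mean $1/\lambda$. Job $j$ has a size $\sigma_j>0$ and a signal $Z_j$. The pairs $(\sigma_j,Z_j)$ are i.i.d., and $\E\sigma_1=1$. Each job is {\em exposed} independently with probability $p\in(0,1]$. The interarrival times, the pairs and the exposures are mutually independent. We assume throughout that
\begin{equation}\label{eq:empty}
\PP(\tau_1>\sigma_1)>0,
\end{equation}
which is automatic for Poisson arrivals. No higher moments are assumed. We often use that $\sigma^*_J:=\max_{j\le J}\sigma_j$ is $o(J)$, almost surely and in mean.

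Each server works at unit rate, in order of arrival. Let $W_j$ be the vector of workloads found by job $j$, and $I(t)$ the number of idle servers at time $t$. A policy chooses the server of job $j$ as a measurable function of the initial state, an independent random seed, all the data of earlier jobs (including their sizes), and the arrival time, exposure and signal of job $j$.

\begin{definition}
Let $2\le m\le s$. A policy is an {\bf $(m,p)$-policy} if
\begin{enumerate}
\item a job that is not exposed, or that finds an idle server, joins a server with the smallest workload;
\item every job joins a server whose workload is at most the $m$th smallest.
\end{enumerate}
It is {\bf blind} if the choice for job $j$ never uses $Z_j$, or if $Z_1$ and $\sigma_1$ are independent.
\end{definition}

This covers every non-idling mechanism obeying (2) that misroutes each job with a conditional probability $q\le p$: it suffices to misroute an exposed job with probability $q/p$. The policy \JW{m} is the blind $(m,p)$-policy that sends every exposed job finding all servers busy to the $m$th smallest workload.

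\subsection{Stability}
A policy is {\em stable} if $\min\{j\ge2:W_j=0\}$ has a finite mean for every initial state. For \JW{m} this makes the empty state a positive recurrent atom of the ordered workload chain. A policy is {\em divergent} if, from some initial state and with positive probability, the system never empties and its total workload grows linearly.

Consider any system of $r\ge m\ge1$ servers, possibly rejecting some jobs, in which each admitted job joins a workload no larger than the $m$th smallest. Put $g(w):=w_{(r)}-w_{(m)}$. An arrival of size $\sigma$ does not lower $w_{(m)}$, and it creates a workload of at most $w_{(m)}+\sigma$. Between arrivals, $g$ does not increase. Hence, as in \cite{KW},
\begin{equation}\label{eq:spread}
g\le g(W_1)\vee\sigma_J^*\quad\text{throughout }[0,t_{J+1}).
\end{equation}
The next lemma, proved in the appendix, says that only states with a large $m$th workload need to be examined.

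\begin{lemma}\label{lem:drift}
In such a system, let $(\mathcal F_j)$ be a filtration such that $W_j$ is $\mathcal F_j$-measurable and $(\tau_i,\sigma_i)_{i\ge j}$ is independent of $\mathcal F_j$. Suppose that there is $\gamma>0$ with the following property: for every large $J$ there is an $M$ such that, for all $j$,
\begin{equation}\label{eq:drift}
\E\big[\|W_{j+J}\|-\|W_j\|\mid\mathcal F_j\big]\le-\gamma J\quad\text{on }\{(W_j)_{(m)}\ge M\}.
\end{equation}
Then, for a constant $c$ and all $j$,
\[
\E\big[\min\{i\ge1:W_{j+i}=0\}\mid\mathcal F_j\big]\le c\,(1+\|W_j\|).
\]
The constant depends on the routing only through the constants in \eqref{eq:drift}.
\end{lemma}

\subsection{Front Systems}
A {\em flagging rule} marks some of the exposed jobs, using only their arrival times, their signals and the seed. For $1\le k<s$ it defines two objects.
\begin{itemize}
\item The {\em front system} has $k$ servers and starts empty. A flagged job that finds all $k$ servers busy is {\em diverted}, and leaves. Every other job joins the smallest workload.
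\item The {\em associated policy} for $s$ servers sends a flagged job that finds all $s$ servers busy to the $(k+1)$st smallest workload, and every other job to the smallest. It is a $(k+1,p)$-policy.
\end{itemize}
In a front system, services begin in order of arrival, and no job waits while a server is idle. We call it {\em regenerative} if it evolves in i.i.d.\ cycles of finite mean length, each beginning with an arrival to the empty system.

If all exposed jobs are flagged, the associated policy is \JW{m} with $m=k+1$, and we call the front system the {\em balking system}. For $p=1$ it is the $k$-server loss system.

\begin{lemma}\label{lem:balk}
In the balking system, $t^{-1}\int_0^tI$ converges almost surely to a constant $\iota_k$, and $J^{-1}\E\int_0^{t_{J+1}}I\to\iota_k/\lambda$. If $(1-p)\lambda\ge k$, then $\iota_k=0$. Otherwise the system is regenerative and
\begin{equation}\label{eq:iota}
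\lambda+\iota_k=k+\lambda\beta_k,
\end{equation}
where $\beta_k$ is the long-run fraction of jobs that are diverted.
\end{lemma}

The proof is in the appendix.

\section{The Stability Condition under Blind Errors}\label{sec:blind}

\begin{theorem}\label{th:blind}
Assume \eqref{eq:empty}, and let $2\le m\le s$ and $0<p\le1$.
\begin{enumerate}
\item[(i)] If $\lambda+\iota_{m-1}<s$, every blind $(m,p)$-policy is stable. From the initial state $w$, the mean number of arrivals until the system empties is at most $c(1+\|w\|)$, where $c$ does not depend on the policy.
\item[(ii)] If $\lambda+\iota_{m-1}>s$, then \JW{m} is divergent.
\item[(iii)] If $\lambda+\iota_{m-1}=s$ and the system is Markovian, then \JW{m} is not stable.
\end{enumerate}
\end{theorem}

For $p=1$, \eqref{eq:iota} turns the condition in (i) into $\lambda\beta_{m-1}<s-m+1$, where $\beta_{m-1}$ is the loss probability of the $(m-1)$-server loss system. This is the condition conjectured in \cite{Moyal}. We prove (i) in \S\ref{sec:suff}, (ii) in \S\ref{sec:nec}, and (iii) in the appendix. In this section $k:=m-1$.

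\subsection{Preliminary}
Fix arrival times $0=t_1<\dots<t_J$, a horizon $T=t_{J+1}>t_J$, and the exposures of these $J$ jobs. Only their sizes remain random. Describe $k$ servers by a vector $f\in\mathbb R_+^k$, where $f_i$ is the time at which server $i$ completes the work assigned to it so far. Call job $j$ {\em obligatory} at $f$ if it is not exposed or if $\min_if_i\le t_j$.

A {\em control} rejects each job or assigns it to a server, independently of the size of that job and of later jobs. It is {\em admissible} if it assigns every obligatory job to a server with the smallest workload, except possibly when $\min_if_i\ge T$. A job is {\em counted} if its service begins before $T$.

Let $v_j(f)$ be the mean number of counted jobs among $j,\dots,J$ in the balking system, when job $j$ finds the state $f$. Define
\[
(A_i^tv)(f):=\ind{f_i\vee t<T}+\E\,v\big(f_1,\dots,(f_i\vee t)+\sigma_1,\dots,f_k\big),
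\]
which describes the assignment of a new job to server $i$ at time $t$. Then $v_{J+1}=0$, and
\[
v_j(f)=\begin{cases}(A_\ell^{t_j}v_{j+1})(f),\quad \ell\in\arg\min_i f_i,&\text{if $j$ is obligatory at $f$},\\ v_{j+1}(f),&\text{otherwise.}\end{cases}
\]
The function $v_j$ is symmetric, and depends on each $f_i$ only through $(f_i\vee t_j)\wedge T$. In particular, the choice among idle servers is immaterial. The operators $A_i^t$ preserve inequalities, and those of distinct servers commute.

\begin{lemma}\label{lem:compare}
For $1\le j\le J+1$:
\begin{enumerate}
\item[(a)] $v_j$ is non-increasing in each coordinate;
\item[(b)] $A_i^tv_j\ge v_j$ for every server $i$ and every $t\le t_j$.
\end{enumerate}
Consequently, under any admissible control started from $f$, the mean number of counted jobs is at least $v_1(f)$.
\end{lemma}

Part (b) says that an additional job displaces, on average, at most one later job, wherever it is placed.

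\begin{proof}
Both claims hold for $J+1$. Assume them for $j+1$. Then (b) gives $v_j\ge v_{j+1}$.

For (a), let $f\le f'$. By symmetry we may take both vectors to be ordered. If $j$ is not obligatory at $f'$, then
\[
v_j(f)\ge v_{j+1}(f)\ge v_{j+1}(f')=v_j(f').
\]
Otherwise $j$ is also obligatory at $f$, and at both points $v_j$ equals the non-increasing function $A_1^{t_j}v_{j+1}$.

For (b), fix $f$, $i$ and $t\le t_j$. There are three cases, and all functions below are evaluated at $f$. If $j$ is not obligatory, then
\[
A_i^tv_j\ge A_i^tv_{j+1}\ge v_{j+1}=v_j.
\]
If $j$ is obligatory and $f_i$ is minimal, then, since $v_{j+1}$ is non-increasing,
\[
A_i^tv_j\ge A_i^tv_{j+1}\ge A_i^{t_j}v_{j+1}=v_j.
\]
Finally, suppose that $j$ is obligatory and the minimum is attained at $\ell\ne i$. Both facts remain true when $f_i$ is raised. Therefore
\[
A_i^tv_j=A_i^tA_\ell^{t_j}v_{j+1}=A_\ell^{t_j}A_i^tv_{j+1}\ge A_\ell^{t_j}v_{j+1}=v_j.
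\]

Under an admissible control, consider the number of counted jobs among $1,\dots,j-1$, plus the value of $v_j$ at the state found by job $j$. Its conditional mean increment is zero if job $j$ is obligatory or is rejected, or if $\min_if_i\ge T$. In the remaining case the increment has mean $A_i^{t_j}v_{j+1}-v_{j+1}\ge0$ for some $i$. The process is thus a submartingale, which proves the last assertion.
\end{proof}

We also need to compare different initial states. Starting from $0$, add independent jobs at time $0$ to each server $i$ until its workload exceeds $f_i\wedge T$. This takes $U(f_i\wedge T)$ jobs on average. By (b), each addition lowers $v_1$ by at most $1$ in conditional mean. By (a), the final value of $v_1$ is at most $v_1(f)$. Optional stopping gives
\begin{equation}\label{eq:initial}
v_1(0)\le v_1(f)+\sum_{i=1}^kU(f_i\wedge T).
\end{equation}

\subsection{Proof of Theorem \ref{th:blind}(i)}\label{sec:suff}
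Fix $J$, and let $T:=t_{J+1}$. Choose $M$ with $s\,\E[T;T>M]\le1$, and start from a state $w$ with $w_{(m)}\ge M$. Call the $k$ initially least loaded servers the front servers, and let $f$ be their initial workloads.

Condition on the arrival times and the exposures, and write $\E'$ for the conditional expectation. Suppose that $T\le M$, so that the other servers are busy throughout $[0,T)$. Regard a job sent to one of them as rejected. The policy then acts on the front servers as an admissible control. Indeed, an obligatory job joins a smallest workload among all $s$ servers, and this can lie outside the front only if all front servers are busy until time $M\ge T$.

Whether a job is counted is decided independently of its size. The mean total size of the counted jobs therefore equals their mean number. At most one counted job per server is unfinished at time $T$. By Lemma \ref{lem:compare} and \eqref{eq:initial},
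\begin{align*}
\E'\int_0^TI&\le kT-\sum_{i=1}^kf_i\wedge T-v_1(f)+k\,\E\sigma_J^*\\
&\le kT-v_1(0)+k\sup_{x\le T}\big(U(x)-x\big)+k\,\E\sigma^*_J.
\end{align*}
In the balking system started empty, all work done before $T$ belongs to counted jobs. Hence $kT-v_1(0)$ is at most the conditional mean idle time of that system on $[0,T]$. The last two terms have expectation $o(J)$, since $U(x)/x\to1$. Taking expectations and using Lemma \ref{lem:balk}, we get
\[
\E\int_0^TI\le \iota_kJ/\lambda+o(J),
\]
uniformly over the policy and over $w$ with $w_{(m)}\ge M$. It follows that
\[
\E\|W_{J+1}\|-\|w\|=J-s\,\E T+\E\int_0^TI\le\frac{\lambda+\iota_k-s}{\lambda}\,J+o(J).
\]
Given the seed and the history before any arrival, the continuation of a blind $(m,p)$-policy is again such a policy. Thus \eqref{eq:drift} holds with constants that do not depend on the policy, and Lemma \ref{lem:drift} applies. \qed

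\subsection{Proof of Theorem \ref{th:blind}(ii)}\label{sec:nec}
We state the splitting argument for a general flagging rule, since it is needed again in Section \ref{sec:large}.

\begin{lemma}\label{lem:split}
Suppose that a front system with $k<s$ servers is regenerative, and that its long-run mean number $\iota$ of idle servers satisfies $\lambda+\iota>s$. Then the associated policy is divergent.
\end{lemma}

\begin{proof}
Feed the diverted jobs to $s-k$ back servers that operate under JSW, each with initial workload $x$. A front workload never exceeds the length of the current cycle, so it is $o(t)$ almost surely. By conservation of work, the work diverted up to time $t$ is $(\lambda-k+\iota)t+o(t)$. By \eqref{eq:spread}, the back workloads differ by at most the largest job size so far, which is $o(t)$. The smallest of them is therefore at least
\[
x+\frac{\lambda+\iota-s}{s-k}\,t-o(t),
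\]
where the random error term does not depend on $x$. With a probability tending to $1$ as $x\to\infty$, every back workload exceeds every front workload at all times. On that event the two groups together evolve exactly as the $s$-server system does under the associated policy.
\end{proof}

If $(1-p)\lambda<k$, part (ii) follows from Lemmas \ref{lem:balk} and \ref{lem:split}. Otherwise $\iota_k=0$, so that $\lambda>s$, and it follows from
\begin{equation}\label{eq:walk}
\|W_{J+1}\|\ge\|W_1\|+\sum_{j\le J}(\sigma_j-s\tau_j).
\end{equation}
This completes the proof. \qed

\begin{remark}\rm
The smallest back workload is non-decreasing in the initial back workloads. The proofs of (ii) and (iii) therefore apply to every state with $k$ idle servers and all other workloads large. With Poisson arrivals such states are reached from the empty state with positive probability, by a burst of exposed jobs followed by a pause. So the mean return time to the empty state is then infinite as well.
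\end{remark}

\subsection{Explicit Critical Values}

\begin{corollary}\label{cor:explicit}
Let arrivals be Poisson. In \textup{(a)}, \textup{(b)} and \textup{(d)}, $G$ is arbitrary.
\begin{enumerate}
\item[(a)] For $p=1$, the condition $\lambda+\iota_{m-1}<s$ reads $\lambda B(m-1,\lambda)<s-m+1$.
\item[(b)] For $m=2$, it reads
\[
\rho<1\wedge\frac{s-1}{2s}\left(1+\sqrt{1+\frac4{p(s-1)}}\right).
\]
\item[(c)] For exponential $G$ and $(1-p)\lambda<k=m-1$, it reads
\[
\frac{p\lambda B(k,\lambda)}{1-(1-B(k,\lambda))(1-p)\lambda/k}<s-k.
\]
\item[(d)] All blind $(m,p)$-policies are stable at every $\rho<1$ if and only if $p\le(s-m+1)/s$.
\end{enumerate}
\end{corollary}

\begin{proof}
When $(1-p)\lambda<k$, let $b$ be the fraction of time during which all servers of the balking system are busy. Poisson arrivals see time averages, so $\beta_k=pb$.

Part (a) follows because $b=B(k,\lambda)$ in the $M/GI/k$ loss system for every $G$ with mean $1$ \cite{Sev}. For (b), the busy fraction of a single server solves $b=\lambda(1-pb)$ when $(1-p)\lambda<1$. Hence $\iota_1=(1-\lambda/(1+p\lambda))^+$ in all cases. The condition becomes $\lambda<s$ together with $p\lambda^2/(1+p\lambda)<s-1$, which is the stated inequality. Part (c) follows from the stationary law of the birth and death process with birth rate $\lambda$ below $k$, birth rate $(1-p)\lambda$ from $k$ on, and death rate $i\wedge k$ in state $i$.

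For (d), suppose first that $p\le(s-k)/s$ and $\lambda<s$. Then either $\iota_k=0$, or $\lambda+\iota_k\le k+\lambda p<s$. Suppose next that $p>(s-k)/s$, so that $(1-p)\lambda<k$ for all $\lambda\le s$. If $\lambda+\iota_k\le s$, then $1-b\le\iota_k\le s-\lambda$, and \eqref{eq:iota} gives $s\ge k+\lambda p\,(1-s+\lambda)$. This fails when $\lambda$ is close to $s$, and Theorem \ref{th:blind}(ii) then applies.
\end{proof}

The critical values in (a) and (b) are $V_{\rm cr}(1,m)$ and $V_{\rm cr}(p)\wedge1$ in the notation of \cite{MP}. They were derived there as upper bounds for Markovian queue-based policies. They are thus the exact thresholds of the workload-based policies, for every service-time distribution.

\section{Large Systems and Size-Dependent Errors}\label{sec:large}

In this section arrivals are Poisson. Define the {\em guaranteed capacity}
\[
\rho_s:=\sup\{\rho_0\in[0,1]:\text{every $(s,p)$-policy is stable at every }\rho<\rho_0\}.
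\]

\begin{theorem}\label{th:large}
Let arrivals be Poisson. Fix $p\in(0,1]$ and the joint law of $(\sigma_1,Z_1)$, and let $s\to\infty$.
\begin{enumerate}
\item[(i)] If $\sigma_1$ and $Z_1$ are independent, then $1-\rho_s\sim\sqrt{(\log s)/s}$.
\item[(ii)] If they are not independent, then $1/2\le\liminf\rho_s\le\limsup\rho_s<1$.
\end{enumerate}
\end{theorem}

We prove (i) in \S\ref{sec:indep} and the lower bound of (ii) in \S\ref{sec:half}. The main point is the upper bound of (ii), proved in \S\ref{sec:dep}.

\subsection{Uninformative Signals}\label{sec:indep}
All policies are now blind. Let $k=s-1$, $s>1/p$ and $\lambda\le s$, so that $(1-p)\lambda<k$. We claim that
\begin{equation}\label{eq:sandwich}
pB(k,\lambda)\le\beta_k\le B(k,\lambda).
\end{equation}
Apply Lemma \ref{lem:compare} with every job declared exposed, so that $v_j$ refers to the loss system. The balking system with parameter $p$ is an admissible control. It therefore admits at least as many jobs as the loss system on average, which gives the upper bound.

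For the lower bound, consider in the balking system the number of jobs before $j$ that found an idle server, plus the value of $v_j$ at the state found by job $j$. Admitting a job that finds all servers busy only raises $f$. By Lemma \ref{lem:compare}(a), this process is a supermartingale. So the fraction of jobs finding an idle server is at most $1-B(k,\lambda)$, and a fraction $p$ of the others is diverted. This proves \eqref{eq:sandwich}.

The function $\lambda\mapsto\lambda B(s-1,\lambda)$ is increasing. For fixed $x>0$ and $\lambda=s-x\sqrt{s\log s}$, Stirling's formula gives
\[
\lambda B(s-1,\lambda)=s^{(1-x^2)/2+o(1)}.
\]
Let $s$ be large. If $x>1$, then $\lambda\beta_k<1$ at this arrival rate and at all smaller ones. If $x<1$, then $\lambda\beta_k>1$. Theorem \ref{th:large}(i) now follows from \eqref{eq:iota} and Theorem \ref{th:blind}. \qed

\subsection{A Guarantee for Arbitrary Signals}\label{sec:half}

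\begin{proposition}\label{prop:half}
Let arrivals be Poisson, and let $X$ be a Poisson variable with mean $\lambda$. If $\E(X+\lambda+1-s)^+<1$, then every $(s,p)$-policy, blind or not, is stable.
\end{proposition}

For any $\rho_0<1/2$ and large $s$, the hypothesis holds at all $\rho\le\rho_0$. Hence $\liminf\rho_s\ge1/2$.

\begin{proof}
Let $T=t_{J+1}$, and start from $w$ with $w_{(s)}\ge M$. Let $N(t)$ count the jobs $j\ge2$ with $t_j\le t<t_j+\sigma_j$, and let $N'(t)$ count those among them that found an idle server. Put $\chi(t):=\ind{I(t)=0}$. Before time $M$, one server is occupied by its initial work, so
\[
s-I(t)\ge N'(t)+1+\chi(t)\,(s-1-N(t)),\qquad t<M.
\]
Whether a job finds an idle server is independent of its size, and jobs that find none arrive with intensity $\lambda\chi(t-)$. Therefore
\[
\E\int_0^TN'\ge J-1-\lambda\,\E\int_0^T\chi-s\,\E\sigma_J^*.
\]
If $M$ is large enough in terms of $J$, these inequalities give
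\[
\E\|W_{J+1}\|-\|w\|\le-\frac J\lambda+\E\int_0^T(N(t)+\lambda+1-s)^+dt+o(J).
\]
Each $N(t)$ is stochastically smaller than $X$. The integral over $[0,J/\lambda]$ thus has mean at most $(J/\lambda)\E(X+\lambda+1-s)^+$. By the Cauchy--Schwarz inequality, the rest is bounded by a constant times $\int_{J/\lambda}^\infty\PP(T>t)^{1/2}dt=O(\sqrt J)$. Lemma \ref{lem:drift} applies with $m=s$.
\end{proof}

\subsection{Informative Signals}\label{sec:dep}

\begin{proposition}\label{prop:hole}
Let arrivals be Poisson, and suppose that $\sigma_1$ and $Z_1$ are not independent. There is $c>0$, depending only on $p$ and their joint law, with the following property. For every large $\lambda$ there is a regenerative front system with $k<\lambda$ servers whose mean number of idle servers is at least $c\lambda$.
\end{proposition}

By Lemma \ref{lem:split}, the associated policy is divergent when $1/(1+c)<\rho<1$ and $s$ is large. The proposition therefore completes the proof of Theorem \ref{th:large}.

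The front system will be slightly overloaded. From time to time, errors pause and a queue builds up. Most of that queue is then removed in a short window, by diverting jobs with one kind of signal. We show that this selection later reduces congestion by more than the whole queue, so that servers must idle.

\begin{proof}
{\em Step 1: the flagging rule.}
Choose a set $\mathcal Z$ of signals such that $\alpha:=\PP(Z_1\in\mathcal Z)\in(0,1)$ and the law $G_1$ of $\sigma_1$ given $Z_1\in\mathcal Z$ differs from $G$. The function $\varphi:=U*\bar G_1=U-U*G_1$ is right-continuous. It is not identically $1$, because $\varphi-G*\varphi=\bar G_1\ne\bar G$. Since $U*\bar G=1$, the corresponding function $\varphi'$ for the complement of $\mathcal Z$ satisfies $\alpha\varphi+(1-\alpha)\varphi'=1$. Replacing $\mathcal Z$ by its complement if necessary, we find $\eta\in(0,1/8]$ and $0<u_0<u_1$ such that
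\begin{equation}\label{eq:phi}
\varphi\ge1+4\eta\quad\text{on }[u_0,u_1].
\end{equation}

Let $H(u):=\E(\sigma_1-u)^+$. It decreases to $0$, and $U$ has bounded increments over unit intervals, so $(U*H)(t)=o(t)$. We can thus fix $L$ so large that, with $L_*:=L+u_1$,
\begin{equation}\label{eq:L}
\begin{gathered}
\varepsilon:=\frac{12}{pL}\sup_{t\le L_*}(U*H)(t)\le\frac{\eta^2}{10},\\
\bar G(\eta L/4)\le\eta/8,\qquad U(L_*)\le(1+\eta/4)L.
\end{gathered}
\end{equation}
We next take $\delta\in(0,p/3)$ sufficiently small, and then $\lambda$ sufficiently large. Put
\[
k:=\lfloor(1-\delta)\lambda\rfloor,\qquad d:=\lambda-k\in[\delta\lambda,2\delta\lambda],\qquad h:=\frac{(1-\eta)Ld}{\alpha p\lambda}.
\]
Since $h=O(\delta)$, we may assume that $G(h)\le\eta/8$ and $h+\sqrt h\le(u_1-u_0)/2$.

An independent clock alternates between {\em rest periods}, which are exponential with mean $L_*/\delta$, and {\em episodes} of length $L_*$. It starts at rest, and spends a fraction at most $\delta$ of the time in episodes. At rest, all exposed jobs are flagged. In an episode, measure time from its beginning, and call $[L,L+h]$ the {\em window}. The flagged jobs of an episode are the exposed jobs that arrive in the window with a signal in $\mathcal Z$. Their number $D^*$ is Poisson with mean $(1-\eta)Ld$.

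While all servers are busy, $J$ arrivals bring admitted work of mean at most $(1-p+\delta)J+o(J)$, uniformly in the state of the clock. The mean work done meanwhile is $kJ/\lambda\ge(1-\delta-1/\lambda)J$. So Lemma \ref{lem:drift} applies with $m=1$, if $\mathcal F_j$ includes the clock up to time $t_j$. After an arrival to an empty system, the next arrival finds the system empty and the clock at rest with a probability bounded away from zero. Arrivals of this last kind therefore form regeneration points, with cycles of finite mean.

We work with the stationary version of this front system, and let $\iota$ be its mean number of idle servers. If $\iota\ge d$ there is nothing to prove, so assume that $\iota<d$.

\smallskip{\em Step 2: the state at the beginning of an episode.}
Work is diverted at rate $d+\iota\le2d$. The rest periods alone contribute $p\lambda\,\PP(\text{rest},\,I=0)$ to this rate. Hence
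\[
b:=\PP(I=0)\le\frac{2d}{p\lambda}+\delta\le\frac{3d}{p\lambda}.
\]
Let $F(u)$ count the jobs in service at time $0$ whose residual size exceeds $u$. Let $F_\infty(u)$ be the same count in an infinite-server queue fed by all the jobs. It is Poisson with mean $\lambda H(u)$. A job that found an idle server contributes equally to both counts. The other jobs arrive at rate $\lambda b$ and have size law $G$. One of size $\sigma$ contributes to either count for a set of time origins of measure at most $(\sigma-u)^+$. By Campbell's formula,
\[
\E|F(u)-F_\infty(u)|\le2\lambda bH(u)\le(6/p)\,dH(u).
\]

Call an episode {\em clean} if some server is idle when it begins, so that no job is waiting. The event $\Gamma:=\{\text{rest},\,I>0\}$ has probability at least $1-\delta-b\ge1/2$. Episodes begin with constant intensity $\delta/L_*$ during rest. Clean episodes therefore occur at rate at least $\delta/(2L_*)$, and the state at the beginning of a typical one has the stationary law conditioned on $\Gamma$.

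From now on, $\PP$ and $\E$ refer to such an episode, beginning at time $0$, and $t\in[0,L_*]$. We have shown that
\begin{equation}\label{eq:profile}
\E|F(t)-\lambda H(t)|\le(12/p)\,dH(t)+2\sqrt\lambda.
\end{equation}

\smallskip{\em Step 3: a balance equation.}
All sums below run over jobs that arrive in the episode. Let $\theta_j$ be the time at which an admitted job $j$ begins service. Write the number of waiting jobs as $Q=Q^{\rm w}+Q^{\rm o}$, according to whether they arrived in the window or outside it. Let $N(t)$ count all jobs with $t_j\le t<t_j+\sigma_j$, and let $D(t)$ count the diverted ones among them. The number of jobs present at time $t$ is
\[
k-I(t)+Q(t)=F(t)+N(t)-D(t)+\sum_{j\text{ admitted}}\ind{t_j\le t-\sigma_j<\theta_j}.
\]
Let $R(t)$ be the part of the last sum that comes from the window. For a job outside the window, $\sigma_j$ is independent of $t_j$, of $\theta_j$ and of the earlier jobs. The rest of the sum is therefore $(G*Q^{\rm o})(t)$ plus a sum of martingale differences, whose second moment is at most $\lambda L_*$. Also, $N(t)$ is Poisson with mean $\lambda(1-H(t))$. Thus
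\begin{equation}\label{eq:balance}
Q-I=d+\xi+G*Q^{\rm o}+R-D,
\end{equation}
where $\xi$ is the sum of $F-\lambda H$, $N-\E N$ and the martingale term. By \eqref{eq:profile}, $\E|\xi(t)|\le(12/p)dH(t)+O(\sqrt\lambda)$ uniformly in $t$. As $U$ has a unit atom at $0$, for large $\lambda$ we have
\begin{equation}\label{eq:xi}
\E|\xi(t)|\le\E(U*|\xi|)(t)\le2\varepsilon Ld.
\end{equation}

\smallskip{\em Step 4: most flagged jobs are diverted.}
Before time $L$ we have $R=D=0$ and $Q^{\rm o}=Q$. Convolving \eqref{eq:balance} with $U$ gives
\[
Q(t)\ge td-(U*|\xi|)(t),\qquad t<L.
\]
Now let $t$ lie in the window. In the integral $(G*Q^{\rm o})(t)$, keep only the sizes $u\in(h,\eta L/4]$. They have probability at least $1-\eta/4$, and they satisfy $(1-\eta/4)L\le t-u<L$. Since $D(t)\le D^*$, \eqref{eq:balance} yields
\[
Q(t)-I(t)\ge(1-\eta/2)Ld-(1-\eta)Ld-\zeta(t)=\eta Ld/2-\zeta(t),
\]
where
\[
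\zeta(t):=|\xi(t)|+(G*U*|\xi|)(t)+|D^*-\E D^*|.
\]
By \eqref{eq:xi}, $\E\zeta(t)\le5\varepsilon Ld$ for large $\lambda$. If $I(t)>0$, then $Q(t)=0$, and so $\zeta(t)>\eta Ld/2$. Markov's inequality and \eqref{eq:L} give
\[
\PP(I(t)>0)\le10\varepsilon/\eta\le\eta,\qquad L\le t\le L+h.
\]
In the window, jobs are diverted with intensity $\alpha p\lambda\ind{I(t-)=0}$, and their sizes have law $G_1$. For $t\in\mathcal T:=[L+h+u_0,L_*]$, it follows from \eqref{eq:phi} that
\begin{equation}\label{eq:D}
\begin{aligned}
(U*\E D)(t)&=\alpha p\lambda\int_L^{L+h}\PP(I(x)=0)\,\varphi(t-x)\,dx\\
&\ge(1-\eta)^2(1+4\eta)Ld\ge(1+\eta)Ld.
\end{aligned}
\end{equation}

\smallskip{\em Step 5: the term $R$ is negligible.}
Let $Y$ be the number of arrivals in the window. Its mean is $\lambda h=K_0d$, where $K_0:=(1-\eta)L/(\alpha p)$, and it bounds both $R$ and $Q^{\rm w}$. Since $Q=(Q-I)^+$, \eqref{eq:balance} gives $Q\le d+|\xi|+Y+G*Q$. Convolving with $U$, we get $\E Q(t)\le Kd$ for a constant $K$ that depends on neither $\delta$ nor $\lambda$.

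Let $Y'$ be the number of arrivals in $(L+h,L+h+\sqrt h]$. All of them are admitted. If a job from the window is still waiting at a time $t\ge L+h+\sqrt h$, then so are all these jobs. For such $t$, Markov's and Chebyshev's inequalities give
\begin{align*}
\E Q^{\rm w}(t)&\le\lambda h\,\Big(\PP\big(Q(t)\ge\tfrac12\lambda\sqrt h\big)+\PP\big(Y'<\tfrac12\lambda\sqrt h\big)\Big)+\E|Y-\lambda h|\\
&\le2K\sqrt h\,d+O(\sqrt\lambda).
\end{align*}
Each term of $R$ is a term of $Q^{\rm w}$ shifted to the right. Consequently,
\[
\int_0^{L_*}\E R\le\int_0^{L_*}\E Q^{\rm w}\le\big(K_0(h+\sqrt h)+2KL_*\sqrt h\big)d+O(\sqrt\lambda).
\]
Put $c_1:=\eta(u_1-u_0)/16$. For small $\delta$ and large $\lambda$, the last bound is at most $c_1d$.

\smallskip{\em Step 6: idleness.}
Take expectations in \eqref{eq:balance}, bound $Q^{\rm o}$ by $Q$, and convolve with $U$. This gives
\[
0\le\E Q\le Ud+U*\E|\xi|+U*(\E I+\E R)-U*\E D.
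\]
By \eqref{eq:L}, \eqref{eq:xi} and \eqref{eq:D}, we obtain $U*(\E I+\E R)\ge\eta Ld/2$ on $\mathcal T$. The length of $\mathcal T$ is at least $(u_1-u_0)/2$, and $U(L_*)\le2L$. Integrating over $\mathcal T$,
\[
2L\int_0^{L_*}(\E I+\E R)\ge\frac{\eta Ld}{2}\cdot\frac{u_1-u_0}2=4c_1Ld.
\]
Together with Step 5, this shows that a clean episode accumulates a mean idle time of at least $c_1d$. Clean episodes occur at rate at least $\delta/(2L_*)$, so
\[
\iota\ge\frac{c_1\delta^2}{2L_*}\,\lambda.
\]
The proposition holds with $c:=\delta\wedge(c_1\delta^2/(2L_*))$.
\end{proof}

\section{Queue-Based versus Workload-Based Allocation Policies}\label{sec:queue}

Let \JQ{s} be the policy that sends an exposed job finding all servers busy to a longest queue, and any other job to a shortest queue. In the terminology of \cite{MP}, it is the non-idling allocation policy with vector $(1-p,0,\dots,0,p)$.

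\begin{theorem}\label{th:queue}
Consider a Markovian system with $s\ge3$ and $1/s<p<1$. Whenever \JW{s} is stable, the queue process under \JQ{s} is positive recurrent. Moreover, on a nonempty open interval of traffic intensities, that process is positive recurrent while \JW{s} is divergent.
\end{theorem}

\begin{proof}
Let $k=s-1$ and $\lambda<s$, so that $(1-p)\lambda<k$. Let $X$ be the ordered queue process of $k$ servers, started empty, in which exposed jobs finding all servers busy leave and all other jobs join a shortest queue. The drift of $\sum_iX_i^2$ is at most $2((1-p)\lambda/k-1)\|X\|+\lambda+k$, so $X$ is positive recurrent. Let $\iota'$ be its stationary mean number of idle servers.

We first show that $\iota'<\iota_k$. Let $\pi_i'$ and $\pi_i$ be the stationary probabilities of $i$ idle servers in $X$ and in the balking system, respectively. A departure frees a server only if no job waits behind it. Balancing the crossings between $i$ and $i+1$ idle servers therefore gives
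\[
\lambda\pi'_{i+1}\le(k-i)\pi_i',\qquad\lambda\pi_{i+1}=(k-i)\pi_i,\qquad1\le i<k.
\]
The inequality is strict for $i=1$: as $k\ge2$ and $p<1$, one server of $X$ can be idle while another holds two jobs. So $\pi_i'/\pi_i$ is non-increasing and non-constant on $\{1,\dots,k\}$. Comparing the conditional means on that set, we get
\[
\frac{\iota'}{1-\pi_0'}<\frac{\iota_k}{1-\pi_0}.
\]
Conservation of jobs gives $\iota'=k-\lambda+p\lambda\pi'_0$ and $\iota_k=k-\lambda+p\lambda\pi_0$. If $\iota'\ge\iota_k$, then $\pi_0'\ge\pi_0$, which contradicts the last display. Hence $\iota'<\iota_k$.

Next, let $Q$ be the ordered queue process under \JQ{s}. Couple it with $X$ through common arrivals and exposures, and a unit-rate Poisson process of potential departures for each rank. As long as $Q_s\ge X_k+1$, every transition preserves the inequalities $X_i\le Q_i$, $i\le k$. Indeed, adding a job at rank $1$ in both systems, or removing one at a common rank, is monotone, and the queue of rank $s$ remains at least as long as every queue of $X$. An exposed job that finds all of $Q$ busy leaves $Q_1,\dots,Q_k$ unchanged, and at most turns a $0$ of $X$ into a $1$.

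On a fixed interval $[0,T]$, the condition $Q_s\ge X_k+1$ holds with a probability tending to $1$ as $\|Q(0)\|\to\infty$. With $I_X$ denoting the number of idle servers in $X$, we obtain
\[
\limsup_{\|Q(0)\|\to\infty}\big(\E\|Q(T)\|-\|Q(0)\|\big)\le(\lambda-s)T+\E\int_0^TI_X.
\]
If $\lambda+\iota_k\le s$, then $\lambda+\iota'<s$, and the right side is negative for large $T$. For that $T$ it is continuous in $\lambda$, so it stays negative for nearby arrival rates. Foster's criterion, applied to $(Q(nT))_{n\ge0}$, gives positive recurrence at all these rates.

Finally, $\lambda+\iota_k=k+p\lambda\pi_0$ is continuous and strictly increasing in $\lambda$, by the birth and death description of the balking system. By the proof of Corollary \ref{cor:explicit}(d), it equals $s$ at some $\lambda_c<s$. We have shown that $Q$ is positive recurrent for $\lambda\le\lambda_c$ and slightly beyond. By Theorem \ref{th:blind}, \JW{s} is divergent for every $\lambda>\lambda_c$.
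\end{proof}

The proof explains the direction of the inequality. Ranking by workload keeps all the front servers busy for a larger fraction of the time, and errors occur only at those times.

\section{Summary}
For non-idling errors that ignore the size of the arriving job, a single policy is the worst case, and its stability condition is read off a balking queue. With Poisson arrivals and a fixed error probability, the worst such errors cost about $\sqrt{s\log s}$ of the $s$ servers. This confirms, for blind errors, the suggestion of \cite{MP} that large systems are at little risk. The conclusion fails once errors can depend on any signal that is informative about job size.

Two questions remain open. We have not treated the case $\lambda+\iota_{m-1}=s$ outside Markovian systems. Nor have we determined the limiting behavior of $\rho_s$ for informative signals beyond the bounds in Theorem \ref{th:large}(ii). The mechanism of \S\ref{sec:dep} is adversarial and tuned to the parameters of the system, and the constant it yields is small.

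\appendix
\section{Remaining Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:drift}}
We use a drift argument with state-dependent horizons, in the manner of \cite{MT}. Let $V(w):=\|w\|+4\lambda g(w)$. Divide the arrivals into consecutive blocks of three types, according to the state $w$ at the beginning of the block. All expectations are conditional on the history at that moment.

{\em Type 1: $w_{(m)}\ge M$.} Choose $J$ so large that \eqref{eq:drift} is available and $4\lambda\E\sigma_J^*\le\gamma J/2$, and take the corresponding $M$. By \eqref{eq:spread}, the mean change of $V$ over $J$ arrivals is at most $-\gamma J/2$.

{\em Type 2: $w_{(m)}<M$ and $w_{(r)}\ge M'$.} Take a block of $J'\ge2\lambda(M+1)$ arrivals, with duration $T'$ and total size $\Sigma$. Any server that receives a job in the block has a workload of at most $M+\Sigma$ from then until the end of the block. The largest final workload is thus at most $(w_{(r)}-T')\vee(M+\Sigma)$, and $g$ changes by at most
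\[
M+\max\{-T',\,M+\Sigma-M'\}.
\]
For large $M'$ the mean of this quantity is at most $M+1-J'/\lambda\le-J'/(2\lambda)$. The mean change of $V$ is then at most $J'-2J'=-J'$.

{\em Type 3: all other states.} Here $w_{(r)}<M'$. By \eqref{eq:empty}, there are $x,y>0$ with $\PP(\sigma_1\le x,\ \tau_1\ge x+y)>0$. A job with this property lowers the largest workload by at least $y$, or to zero, however it is routed. A block of $J'':=\lceil M'/y\rceil$ arrivals thus ends in the empty state with probability at least some $q>0$. The mean change of $V$ over it is at most $(1+4\lambda)J''$.

Add the constant $(2+4\lambda)J''/q$ to $V$ until the first time a block ends in the empty state. Up to that time, the resulting nonnegative process decreases in mean, over each block, by at least $(\gamma/2)\wedge1$ times the number of arrivals in the block. Summing over the blocks proves the lemma, since $V(w)\le(1+4\lambda)\|w\|$. \qed

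\subsection{Proof of Lemma \ref{lem:balk}}
Suppose that $(1-p)\lambda<k$. As the smallest initial workload tends to infinity, the mean change in total workload over $J$ arrivals tends to $(1-p-k/\lambda)J<0$. Lemma \ref{lem:drift}, with $m=1$, shows that the system is regenerative, which gives the almost sure limit. A job is admitted independently of its size, so work is admitted at rate $\lambda(1-\beta_k)$. This rate equals $k-\iota_k$, which is \eqref{eq:iota}.

Suppose that $(1-p)\lambda\ge k$. At any time $u\le t$ at which a server is idle, the total workload is $o(t)$, by \eqref{eq:spread}. The work admitted by then is at least $(1-p)\lambda u-o(t)$. Both estimates hold almost surely, uniformly in such $u$. Thus $\int_0^uI\le ku-(1-p)\lambda u+o(t)\le o(t)$, and so $\int_0^tI=o(t)$.

In both cases the means converge because $J^{-1}\int_0^{t_{J+1}}I\le kt_{J+1}/J$, and the latter sequence is uniformly integrable. \qed

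\subsection{Proof of Theorem \ref{th:blind}(iii)}
If $(1-p)\lambda\ge k$, then $\lambda=s$. The random walk in \eqref{eq:walk} is then centered. By Wald's identity, its passage time from $\|W_1\|>0$ to $(-\infty,0]$ has infinite mean.

Otherwise, use the front and back servers from the proof of Lemma \ref{lem:split}. Let $Y_r$ be the length of the $r$th front cycle plus the total size of the jobs arriving in it, and let $Y_r^*:=\max_{i\le r}Y_i$. The number of jobs at the front is a birth and death process with a constant negative drift above $k$, so $\E Y_1^2<\infty$. Let $\Delta_r$ be the work diverted in cycle $r$, minus $s-k$ times the length of that cycle. These variables are i.i.d., with finite variance. They are centered because $\lambda+\iota_k=s$. They are not degenerate, because a cycle may contain no diverted job. Put
\[
S_r:=(s-k)x+\Delta_1+\dots+\Delta_r.
\]
During cycle $r+1$, every front workload is at most $Y^*_{r+1}$. By \eqref{eq:spread}, every back workload is at least $S_r/(s-k)-2Y^*_{r+1}$. So the split system agrees with \JW{m}, and is not empty, as long as $S_r>3sY_{r+1}^*$.

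Observe the walk in stages. A stage that starts at level $y$ ends when the walk leaves $(y/2,2y)$. Call it successful if it ends at or above $2y$, lasts at least $\kappa y^2$ cycles, and has $Y_r<y/(6s)$ in each of its cycles. By Donsker's theorem, as $y\to\infty$, the probability of the upper exit tends to $1/3$, and the duration divided by $y^2$ converges in law to a finite positive variable. Since $\E Y_1^2<\infty$, the largest of $O(y^2)$ copies of $Y_1$ is $o(y)$ in probability. For a small $\kappa>0$ and all large $y$, a stage is therefore successful with probability at least $3/10$.

Take $x$ large. During a run of successful stages the starting level at least doubles each time, and $S_r>3sY^*_{r+1}$ holds throughout. The mean number of cycles before the system empties is thus at least $(3/10)^{n+1}\kappa\,4^nx^2$ for every $n$. It is therefore infinite. \qed

\end{document}
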